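# A Short Proof of Finite Termination for Functionally Robust Pricing and Order Quantity Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the maximin model of Hu, Li and Mehrotra, in which a retailer sets a price and an order quantity against all decreasing convex demand functions that fit given data. Their main theorem says that a cutting surface algorithm stops after finitely many iterations with a $\delta$-optimal solution. We give a shorter proof under the same assumptions: some function fits the data, and the allowed prices exceed the purchase price and lie between the second and the next-to-last sampled prices. The proof rests on one comparison. Of any two cuts, the one generated at the higher price must fall by a fixed amount between the two prices. No Lipschitz lemma, area estimate or convergent subsequence is needed, and their iteration bound improves from $O(\delta^{-2})$ to $O(\delta^{-1})$. Separately, we give a short proof of a corrected form of their conic reformulation for concave demand, when the error tolerance exceeds the least possible fitting error.

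**Key Words:** Functionally robust optimization, Cutting surface algorithm, Finite termination

## 1 Introduction

A retailer who orders $x$ units at unit cost $p$, charges the price $s$, and faces the demand $d(s)$ earns

$$s\min\{x,d(s)\}-px.$$

Hu, Li and Mehrotra, in a preprint that we cite as HLM, maximize the worst value of this profit over all demand functions that have a prescribed shape and fit the available data. For convex demand they solve the problem by repeatedly adding a worst-case demand function, called a *cut*, to a finite master problem. Their main result (HLM, Theorem 3.2) is that this procedure stops with a solution of any prescribed accuracy. We give a simpler proof of that result, and we also prove the facts about the model that it uses.

### 1.1 Model Formulation

Let $0\le t_1<\dots<t_n$, with $n\ge4$, be the sampled prices. Let $y_{i1},\dots,y_{im_i}$ be the $m_i\ge 1$ demands observed at $t_i$, let $q_i$ be their mean, and put $M:=\sum_i m_i$. The fitting error of $u\in\mathbb R^n$ is defined by

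$$M\,\mathrm{Err}(u)^2:=\sum_{i,j}(y_{ij}-u_i)^2=\sum_i m_i(u_i-q_i)^2+\sum_{i,j}(y_{ij}-q_i)^2. \tag{1}$$

For a function $d$, $\mathrm{Err}(d)$ is the error of $(d(t_1),\dots,d(t_n))$. The price is chosen from $\mathfrak S:=[\underline s,\overline s]$, where, as in HLM,

$$0\le p<\underline s,\qquad t_2\le\underline s\le\overline s\le t_{n-1}. \tag{2}$$

Let $\mathfrak D_V$ be the set of continuous, nonnegative, nonincreasing, convex functions on $\mathbb R_+$ with $\mathrm{Err}(d)\le\epsilon$. HLM say "positive" and "decreasing"; their subproblem and cuts use these words in the weak sense, and so do we. For a nonempty set $\mathfrak D$ of demand functions, the model is

$$\max_{(s,x)\in\mathfrak S\times\mathbb R_+}W(s,x),\qquad W(s,x):=\inf_{d\in\mathfrak D}\big\{s\min\{x,d(s)\}-px\big\}. \tag{FRP}$$

A feasible pair $(s,x)$ is *$\delta$-optimal* if $\sup W<W(s,x)+\delta$.

### 1.2 A Motivating Example

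Suppose that the data limit demand at price 1 to 100 units. Suppose also that each new cut lies at least 5 units below all earlier cuts at the price that generates it. Can the algorithm generate a cut $f$ at price 4.9 and a cut $g$ at price 5?

Each cut is a worst case at its own price, and $f$ is nonincreasing. Therefore

$$g(4.9)\ge f(4.9)\ge f(5)\ge g(5).$$

Whichever cut came later, one of the two outer inequalities has a slack of at least 5. So $g$ loses at least 5 units over a price step of 0.1. Convexity then forces $g(1)\ge200$, which the data rule out. The proof of Theorem 3.1 is this calculation for general prices.

### 1.3 Literature Review

Adding the most violated constraint to a finite relaxation goes back to Kelley (1960) and, for semi-infinite programs, to Blankenship and Falk (1976). HLM were motivated by the algorithm of Mehrotra and Papp (2014). Three kinds of convergence proof are relevant here.

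HLM use an *area argument*. They prove that the demand functions are uniformly Lipschitz, and carry this over to the lower envelope of the cuts by following its break points. They then fit a parallelogram between successive envelopes, so that each iteration reduces the integral of the envelope by a fixed amount. Their journal article (Hu et al. (2019)) develops a two-sided cutting surface algorithm. We have not examined its analysis, and all our comparisons refer to the preprint.

The *compactness argument* extracts a convergent subsequence of iterates. It then applies uniform continuity of the constraints and continuity of the worst-case value. A concise version is Lemma 2 of Harwood et al. (2019).

The *packing argument* of Mutapcic and Boyd (2009, Section 5.2) is the simplest earlier one that we know, and the closest to ours. It remains in use (Turan et al. (2023), Kurtz and van Parys (2026)). To apply it to (FRP), one proves a uniform Lipschitz estimate for the demand functions and transfers it to the worst-case value. Combining the two estimates separates the iterates, and a count of disjoint balls finishes the proof.

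We owe to this literature the principle that an algorithm must stop if its iterates stay apart. Our contribution is the way separation is obtained. An order comparison places the whole gap on a single cut, so there are no continuity estimates to establish, transfer and combine. The definition of convexity is then applied once, to that cut. The chord inequality used there is the familiar one behind the local Lipschitz continuity of convex functions.

### 1.4 Contributions and Organization of this Paper

Section 2 eliminates the order quantity and verifies that the cuts are worst-case demand functions. These facts are due to HLM and are needed by any proof that their algorithm solves (FRP). Section 3.1 proves the termination theorem for the unmodified algorithm, with arbitrary tie-breaking and an improved iteration bound. Section 3.2, which the main proof does not use, treats a corrected statement of the concave reformulation. Section 4 concludes.

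## 2 Model and Solution Properties

Write $\underline d(s):=\inf_{d\in\mathfrak D}d(s)$ for the worst-case demand. The profit is a continuous nondecreasing function of $d(s)$, and $px\ge p\min\{x,\underline d(s)\}$. Hence, for $s\in\mathfrak S$ and $x\ge0$,

$$W(s,x)=s\min\{x,\underline d(s)\}-px\le(s-p)\,\underline d(s)=W(s,\underline d(s)). \tag{3}$$

This gives the decomposition in Theorem 2.3 of HLM. Next, (1) shows that $m_1(d(t_1)-q_1)^2\le M\epsilon^2$ for $d\in\mathfrak D_V$, so

$$d(t_1)\le B:=q_1+\epsilon\sqrt{M/m_1}. \tag{4}$$

We now describe the cuts. Given $s\in\mathfrak S$, choose $k\in\{2,\dots,n-2\}$ with $t_k\le s\le t_{k+1}$. With $\sigma_i:=(u_{i+1}-u_i)/(t_{i+1}-t_i)$, subproblem (12) of HLM reads

$$
\begin{aligned}
\min_{u,z}\quad& z\\
\text{s.t.}\quad& \mathrm{Err}(u)\le\epsilon,\qquad u\ge0,\qquad \sigma_1\le\dots\le\sigma_{n-1}\le0,\\
& z\ge u_k+\sigma_{k-1}(s-t_k),\qquad z\ge u_{k+1}-\sigma_{k+1}(t_{k+1}-s).
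\end{aligned}\tag{5}
$$

Given an optimal $(u,z)$, interpolate the points $(t_i,u_i)$ and $(s,z)$ linearly, extend the end segments to $\mathbb R_+$, and take the positive part. We call the resulting function a *cut at $s$*.

**Proposition 2.1** (HLM, Theorem 3.1). *Assume (2), and let $\mathfrak D=\mathfrak D_V$ be nonempty. Then (5) has an optimal solution, and every cut at $s$ belongs to $\mathfrak D_V$ and takes the value $\underline d(s)$ at $s$.*

**Proof:** A convex function lies on or above the extensions of its chords. So each $d\in\mathfrak D_V$ gives a feasible point $u_i=d(t_i)$, $z=d(s)$. The feasible vectors $u$ form a compact set by (1), and the best $z$ for a given $u$ is the larger of its two linear lower bounds. Thus an optimal $(u,z)$ exists, and $z\le\underline d(s)$.

Since $\sigma_{k-1}\le\sigma_k\le\sigma_{k+1}$, both lower bounds are at most the height at $s$ of the chord from $(t_k,u_k)$ to $(t_{k+1},u_{k+1})$. Hence $(s,z)$ lies on or below that chord. If $s=t_k$ or $s=t_{k+1}$, the constraints on $z$ make it the corresponding endpoint. Otherwise the slopes $\alpha$ and $\beta$ to its left and right satisfy

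$$\sigma_{k-1}\le\alpha\le\beta\le\sigma_{k+1},$$

where the outer inequalities restate the constraints on $z$.

In either case the interpolant is convex and nonincreasing, and it is at least $u_n\ge0$ on $[0,t_n]$. Taking the positive part preserves its shape and its values on $[0,t_n]$. The cut therefore belongs to $\mathfrak D_V$ and has the value $z$ at $s$, which forces $z=\underline d(s)$. □

## 3 Solution Methods

### 3.1 The Model with Convex Demand Functions

The following is Algorithm 1 of HLM, with its iterations numbered.

**Algorithm 1** Cutting surface algorithm

0. Fix $\delta>0$. Set $\ell=1$, $r_1=\infty$ and $s_1=(\underline s+\overline s)/2$.
1. Solve (5) to obtain a cut $d_\ell$ at $s_\ell$.
2. If $r_\ell<(s_\ell-p)d_\ell(s_\ell)+\delta$, stop. Return the price $s_\ell$ and the order quantity $d_\ell(s_\ell)$.
3. Let $r_{\ell+1}$ be the maximum over $\mathfrak S$ of the continuous function $(s-p)\min_{j\le\ell}d_j(s)$, and let $s_{\ell+1}$ be any maximizer. Increase $\ell$ by one and return to step 1.

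**Theorem 3.1** *Assume (2), and let $\mathfrak D=\mathfrak D_V$ be nonempty. Then Algorithm 1 returns a $\delta$-optimal solution of (FRP) after at most*

$$2+\frac{B(\overline s-p)}{\delta}\,\ln\frac{\overline s-t_1}{\underline s-t_1}$$

*iterations.*

**Proof:** Put $\gamma:=\delta/(\overline s-p)$, and suppose that the algorithm does not stop in its first $N$ iterations. For $j<\ell\le N$, steps 3 and 2 give $(s_\ell-p)d_j(s_\ell)\ge r_\ell\ge(s_\ell-p)d_\ell(s_\ell)+\delta$, so

$$d_j(s_\ell)\ge d_\ell(s_\ell)+\gamma. \tag{6}$$

Take any two of these iterations. Call their prices $a\le b$, and their cuts $f$ and $g$, respectively. Each cut is a worst case at its own price, and $f$ is nonincreasing. Hence

$$g(a)\ \ge\ f(a)\ \ge\ f(b)\ \ge\ g(b). \tag{7}$$

By (6), the first inequality has slack at least $\gamma$ if $f$ is the later cut, and the last one does if $g$ is. In both cases $g(a)-g(b)\ge\gamma$.

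Write $a=\lambda t_1+(1-\lambda)b$, where $\lambda=(b-a)/(b-t_1)\in[0,1)$. Convexity, (4) and $g(b)\ge0$ give $g(a)\le\lambda B+g(b)$. Since $\lambda\le-\ln(1-\lambda)$,

$$\gamma\le B\lambda\le B\ln\frac{b-t_1}{a-t_1}. \tag{8}$$

List the $N$ prices in nondecreasing order and add (8) over consecutive pairs. The sum telescopes, giving

$$(N-1)\gamma\le B\ln\frac{\overline s-t_1}{\underline s-t_1}.$$

So the algorithm stops, and counting the final iteration gives the stated bound.

Let $\ell$ be the final iteration. We have $\ell\ge2$ because $r_1=\infty$. Every cut is at least $\underline d$, so (3) and steps 3 and 2 give

$$\sup W\le r_\ell<(s_\ell-p)\,\underline d(s_\ell)+\delta=W(s_\ell,d_\ell(s_\ell))+\delta.\qquad\square$$

To compare iteration bounds, put $K:=B(\overline s-p)/\delta$ and $\rho:=(\overline s-\underline s)/(t_2-t_1)$, and leave the first and last iterations uncounted. The area argument of HLM gives $8K^2\rho$. The packing argument, run with their Lipschitz constant $B/(t_2-t_1)$, gives a bound of order $K\rho$. Theorem 3.1 gives at most $K\ln(1+\rho)$. We do not claim that this is the best possible bound.

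### 3.2 The Model with Concave Demand Functions

For concave demand, HLM (Theorem 3.6) replace the algorithm by a single conic program. Their printed statement needs three corrections.

- A nonnegative nonincreasing concave function on all of $\mathbb R_+$ is constant. We therefore let $\Lambda$ be the set of continuous, nonnegative, nonincreasing, concave functions on $[t_1,t_n]$.
- Their matrix $A$ does not encode the intended shape constraints. We let $A$ be a matrix for which $Au\le0$ means $0\ge\sigma_1\ge\dots\ge\sigma_{n-1}$.
- We include the constraint $s\in\mathfrak S$ explicitly.

Put $\mathfrak D_\Lambda:=\{d\in\Lambda:\mathrm{Err}(d)\le\epsilon\}$ and $\epsilon_{min}:=\inf_{d\in\Lambda}\mathrm{Err}(d)$. Also put

$$Q:=\mathrm{diag}(\sqrt{m_1},\dots,\sqrt{m_n}),\qquad c:=\Big(M\epsilon^2-\sum_{i,j}(y_{ij}-q_i)^2\Big)^{1/2}.$$

Like HLM, we use supporting lines and duality. We dualize only the linear constraints, which removes their construction of a strictly feasible demand function.

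The result we need is the following case of Rockafellar (1970, Theorem 28.2). Suppose that a linear function is minimized over a compact convex set $E$ subject to finitely many linear inequalities, and that some interior point of $E$ satisfies them. Then there are nonnegative multipliers for which the minimum of the Lagrangian over $E$ equals the constrained minimum.

**Theorem 3.2** *Assume (2), and let $\mathfrak D=\mathfrak D_\Lambda$ with $\epsilon>\epsilon_{min}$. Then (FRP) has the same optimal value and optimal prices as the second-order cone representable program*

$$
\begin{aligned}
\max_{s,h,\phi,\psi,\theta}\quad& q^Th-c\,\|Q^{-1}h\|_2\\
\text{s.t.}\quad& h=\psi+A^T\phi-\theta,\qquad \phi,\psi,\theta\ge0,\qquad s\in\mathfrak S,\\
&\textstyle\sum_i\psi_i\le s-p,\qquad \sum_i\psi_i(t_i-t_1)\ge(s-p)(s-t_1).
\end{aligned}\tag{9}
$$

**Proof:** By (3), it suffices to show that for each fixed $s\in\mathfrak S$ the maximum in (9) is $(s-p)\underline d(s)$. By (1), the vectors with error at most $\epsilon$ form the ellipsoid $E:=\{u:\|Q(u-q)\|_2\le c\}$. By the Cauchy–Schwarz inequality and its equality case, the objective in (9) equals $\min_{u\in E}h^Tu$.

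Take a feasible point of (9) and any $d\in\mathfrak D_\Lambda$, and put $u_i=d(t_i)$. Since $t_1<s<t_n$, there is a line $\beta-\alpha(t-t_1)$ that lies above $d$ and touches it at $s$. Here $\alpha\ge0$ by monotonicity, and $\beta\ge d(t_1)\ge0$. Then

$$h^Tu\le\psi^Tu\le\beta\sum_i\psi_i-\alpha\sum_i\psi_i(t_i-t_1)\le(s-p)\,d(s).$$

As $u\in E$ and $d$ is arbitrary, the objective is at most $(s-p)\underline d(s)$.

Conversely, write $s$ as a convex combination of two adjacent sampled prices, and let $\psi$ be $s-p$ times the vector of weights. The last two constraints in (9) then hold with equality. If $u\in E$, $Au\le0$ and $u\ge0$, the linear interpolant of $u$ belongs to $\mathfrak D_\Lambda$, so $\psi^Tu\ge(s-p)\underline d(s)$. Because $\epsilon>\epsilon_{min}$, some such $u$ is interior to $E$. The multiplier theorem now gives $\phi,\theta\ge0$ with

$$\min_{u\in E}(\psi+A^T\phi-\theta)^Tu\ge(s-p)\,\underline d(s).\qquad\square$$

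## 4 Conclusions

We have shown that, under the assumptions of HLM, finite termination of their algorithm follows from the comparison (7) and one chord inequality. The same argument gives an iteration bound that is linear in $1/\delta$ and logarithmic in $(\overline s-t_1)/(\underline s-t_1)$.

Once worst-case cuts are available, the data enter the proof only through the bound on $d(t_1)$. The proof therefore applies to any nonempty family of continuous, nonnegative, nonincreasing, convex demand functions that is bounded at one price below $\underline s$, provided that step 1 returns an exact worst-case function.

## References

J. W. Blankenship and J. E. Falk. Infinitely constrained optimization problems. *Journal of Optimization Theory and Applications*, 19(2):261–281, 1976.

S. M. Harwood, D. J. Papageorgiou, and F. Trespalacios. A note on semi-infinite program bounding methods. arXiv:1912.01763, 2019.

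J. Hu, J. Li, and S. Mehrotra (HLM). A data driven functionally robust approach for coordinating pricing and order quantity decisions with unknown demand function. Preprint, *Optimization Online*. `https://optimization-online.org/?p=13525`.

J. Hu, J. Li, and S. Mehrotra. A data-driven functionally robust approach for simultaneous pricing and order quantity decisions with unknown demand function. *Operations Research*, 67(6):1564–1585, 2019.

J. E. Kelley, Jr. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8(4):703–712, 1960.

J. Kurtz and B. P. G. van Parys. Globalized adversarial regret optimization: Robust decisions with uncalibrated predictions. arXiv:2603.25948, 2026.

S. Mehrotra and D. Papp. A cutting surface algorithm for semi-infinite convex programming with an application to moment robust optimization. *SIAM Journal on Optimization*, 24(4):1670–1697, 2014.

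A. Mutapcic and S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods and Software*, 24(3):381–406, 2009.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

E. M. Turan, J. Jäschke, and R. Kannan. Optimality-based discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219v1, 2023.
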